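# Sharp Outlier Limits for Exact Recovery by Regularized Volume Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust *volume minimization* (VolMin) factors a data matrix by minimizing a robust fitting loss plus a volume regularizer. This paper asks how many adversarial outliers such a criterion can tolerate while exactly identifying a rank-$K$ basis from $L$ noiseless inliers. We prove a limit for every nondecreasing loss of the Euclidean residual and every regularizer. If the criterion identifies all bases near an orthonormal one, and each inlier mixes $n$ basis vectors, then it tolerates at most $L/((K-1)\sqrt{2n})$ outliers. The limit is tight for polynomially many i.i.d., permutation-invariant coefficient vectors. When $n\le K/3$, the unsquared loss with a log-determinant regularizer attains its order over any fixed range of singular values, imposed as a constraint. When $1\ll n\ll K$, the same criterion attains the leading constant locally. For $n\le K/30$, the same data determine the basis despite $nL/(2K)$ outliers. The regularized form therefore loses a factor of order at least $n^{3/2}$.

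## 1 Introduction

Many problems in remote sensing and document analysis call for writing data vectors as convex combinations of a few unknown basis vectors. VolMin estimates the basis by the smallest simplex enclosing the data. Fu *et al.* [2] and Lin *et al.* [3] showed that this simplex is the true one when the coefficients are sufficiently scattered.

Enclosure makes VolMin sensitive to outliers, and practical methods replace it with a penalty. The SISAL method [4] uses a hinge loss. The RVolMin criterion of Fu, Huang, Yang, Ma and Sidiropoulos [1] combines an $\ell_2/\ell_p$ loss with a smoothed log-determinant. Those authors proved convergence of their algorithm to stationary points, and compared several exponents $p$ and volume regularizers numerically. Their work raises a design question: how much robustness can be gained by choosing a better loss or regularizer?

Later theory addresses other issues. Barbarino *et al.* [5] proved stability of VolMin when every data point is perturbed slightly. Huang *et al.* [6] gave SISAL a probabilistic interpretation and a convergence analysis. Najafi *et al.* [7] and Li *et al.* [8] obtained sample-complexity bounds for penalized simplex estimators under uniform sampling. Outliers have also been handled by methods that use pure pixels [9] or facets [10] in place of volume. We know of no earlier limit on the outlier tolerance of the whole regularized family, nor of a matching recovery guarantee. The closest classical analogue is Maronna's inverse-dimension bound on the breakdown point of affine equivariant M-estimators of scatter [11].

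**Contributions** On the negative side, we show that a criterion identifying all bases in an open set tolerates at most $L/K$ outliers. Near an orthonormal basis, and with $n$ nonzero coefficients per inlier, the bound improves to $L/((K-1)\sqrt{2n})$. Neither the loss nor the regularizer needs to be continuous or convex. The loss must also be of linear order at zero, which excludes every RVolMin exponent except $p=1$. For an orthonormal basis and the regularizer of [1], we show that oracle tuning does not remove the limit. We also show that outliers can displace an accurate solution by an amount exponential in $K$ times the outlier fraction.

On the positive side, we match the limit under a symmetric random model with polynomially many samples. The order is attained over well-conditioned bases for all $n\le K/3$, and the constant is attained locally when $1\ll n\ll K$. All results concern global minimizers and noiseless inliers. We make no claim about computation.

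*Notation*: $\Delta$ is the unit simplex in $\mathbb R^K$, $e_k$ is the $k$th unit vector, and $\mathbf 1_\Omega$ is the indicator vector of a set $\Omega$. The convex hull of the columns $b_k$ of $B$ is $\operatorname{conv}B$, and $B^\dagger$ is the pseudoinverse. Unless stated otherwise, $\|\cdot\|$ and $\operatorname{dist}$ are Euclidean. We write $\|B\|_{1,2}=\max_k\|b_k\|$ and $V(B)=\frac12\log\det(B^TB)$. A matrix is called orthonormal if its columns are.

## 2 Regularized VolMin and Identifiability under Outliers

In this section, we define the family of criteria and state its limits.

### 2.1 Background

Let $M\ge K\ge3$. The data consist of the inliers
$$x[\ell]=As[\ell],\qquad s[\ell]\in\Delta,\quad \ell=1,\dots,L,$$
and at most $N_o$ additional points of $\mathbb R^M$, the outliers. The basis $A\in\mathbb R^{M\times K}$ has full column rank. Write $S=[s[1],\dots,s[L]]$. After the coefficients are minimized out, a regularized criterion takes the form
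$$F(B)=\sum_{x}\rho\big(\operatorname{dist}(x,\operatorname{conv}B)\big)+R(B),\tag{1}$$
where the sum runs over all data points. We allow any nondecreasing $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$, and any $R:\mathbb R^{M\times K}\to\mathbb R\cup\{+\infty\}$. Infinite values of $R$ encode constraints. Up to an additive constant, RVolMin is the case
$$\rho(t)=\tfrac12\big((t^2+\epsilon)^{p/2}-\epsilon^{p/2}\big),\qquad R(B)=\tfrac\lambda2\log\det(B^TB+\tau I).\tag{2}$$
The family also contains the determinant and trace regularizers considered in [1], as well as Huber, capped and counting losses.

**Definition 1** (Outlier Tolerance) *Fix $S$ and a set $\mathcal A$ of bases. The criterion $(\rho,R)$ tolerates $N_o$ outliers on $\mathcal A$ if the following holds for every $A\in\mathcal A$ and every choice of at most $N_o$ outliers: $F(A)<F(B)$ whenever $B$ is not a column permutation of $A$.*

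The criterion may be designed with full knowledge of $S$, $N_o$ and $\mathcal A$.

### 2.2 A Limit for All Losses and Regularizers

Let $n_\ell$ be the number of nonzero entries of $s[\ell]$. For a full-column-rank $A_0$, let $\kappa_0$ be the ratio of the largest to the smallest value of $\|A_0z\|$ over unit vectors with $\mathbf 1^Tz=0$. Thus $\kappa_0$ is at most the condition number of $A_0$.

**Theorem 1** *Suppose that $\mathcal A$ contains $A_0Z$ for every $Z$ near $I$ with unit column sums. If $(\rho,R)$ tolerates $N_o\ge1$ outliers on $\mathcal A$, then*

*i) $\rho(t)/t$ is bounded away from $0$ and $\infty$ as $t\downarrow0$;*

*ii) $N_o\le L/K$; and*

*iii)*
$$N_o\le\frac{\kappa_0}{\sqrt2\,(K-1)}\sum_{\ell=1}^L\sqrt{\frac1{n_\ell}-\frac1K}.\tag{3}$$

*Parts i) and ii) remain true if the distance in (1) is measured in any norm that depends continuously on $B$ near $A_0$.*

The proof is in Appendix A. The idea is to move the basis around a closed path, along which the unknown $R$ cancels. To resist outliers placed just beyond a vertex, $R$ must charge about $N_o\rho(t)$ for extending that vertex by $t$. Extending all $K$ vertices dilates the simplex, so $R$ charges about $KN_o\rho(t)$ for the dilation. Undoing the dilation leaves each inlier only about $t/\sqrt{n_\ell}$ outside the simplex. A regularizer that resists too many outliers therefore shrinks the simplex on clean data. Summing optimality inequalities around a cycle is the cyclic monotonicity device of Rockafellar [12] and Rochet [13].

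**Remark 1** By part i), the criterion (2) cannot tolerate even one outlier, in the sense of Definition 1, unless $p=1$ and $\epsilon=0$. Part ii) covers SISAL: on the affine hull of the columns of $B$, its hinge penalty is half the distance in the norm $\|B^{-1}\cdot\|_1$. The proof uses only bases and outliers in the affine hull of the columns of $A_0$, so perfect dimensionality reduction does not help. For $K=50$, $n_\ell=5$ and $\kappa_0=1$, the bound (3) is about $0.6\%$ of $L$.

### 2.3 Oracle Tuning and Inexact Recovery

One may hope to escape Theorem 1 by tuning parameters after seeing the data, or by accepting a small error. We examine both options for the regularizer in (2), with an arbitrary loss and unconstrained $B$. The proofs are in Appendix B.

**Proposition 1** *Let $A$ be orthonormal, let $n_\ell\ge n$ for all $\ell$, and suppose that*
$$\frac{N_o}{L}>\frac{K}{\sqrt2\,(K-1)^2}\sqrt{\frac1n-\frac1K}.$$
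*Then there is one placement of $N_o$ outliers for which $A$ fails to minimize (1), with $R$ as in (2), simultaneously for all $\rho$, all $\lambda>0$ and all $\tau\ge0$.*

**Proposition 2** *Let $A$ be orthonormal and $r=\max_\ell\|s[\ell]\|$. Fix $\rho$, and let $R$ be as in (2) with $\lambda,\tau>0$. Suppose that (1), without outliers, has a minimizer $B_0$ with $\|B_0-A\|_{1,2}\le1/4$. Then $N_o$ outliers can be placed so that every minimizer has a column at distance at least*
$$\frac14\Big[\Big(1+\frac1{4\tau}\Big)^{KN_o/(3L)}-1\Big]-r\tag{4}$$
*from $\operatorname{conv}B_0$.*

**Remark 2** If each inlier mixes $n$ basis vectors equally, then $r=1/\sqrt n$. For $\tau\le1$, the displacement (4) then exceeds the norm of every inlier once $N_o/L$ exceeds a constant times $1/(K\sqrt n)$. With $K=50$, $N_o/L=2\%$ and the value $\tau=10^{-8}$ used in [1], it exceeds $70$. This is compatible with the simulations in [1], which use small $K$, random outliers and a local algorithm.

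## 3 Attaining the Limit via Unsquared Fitting

In this section, we show that Theorem 1 is tight under the following model.

**(A)** *The vectors $s[\ell]$ are i.i.d., each has exactly $n$ nonzero entries, and their distribution is invariant under permutations of the coordinates.*

The nonzero weights may be equal, symmetric Dirichlet, or drawn from any other exchangeable law.

### 3.1 An Order-Optimal Criterion

Theorem 1 i) suggests taking $p=1$. We consider
$$\min_{B\in\mathcal B}\ \sum_x\operatorname{dist}(x,\operatorname{conv}B)+\lambda V(B).\tag{5}$$
Let $\mathcal B_\kappa$ be the set of $M\times K$ matrices whose singular values lie in $[1,\kappa]$. Other ranges follow by rescaling.

**Theorem 2** *For every $\kappa>1$ there are $c,C>0$, depending only on $\kappa$, with the following property. Assume (A), $n\le K/3$ and $L\ge CK^4n\log K$. With probability at least $1-e^{-K}$, the criterion (5) with $\mathcal B=\mathcal B_\kappa$ and $\lambda=L/(3200\kappa^2K\sqrt n)$ tolerates any*
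$$N_o\le \frac{cL}{K\sqrt n}$$
*outliers on $\mathcal B_\kappa$.*

The set $\mathcal B_\kappa$ contains a neighborhood of a scaled orthonormal matrix, so (3) applies with $\kappa_0=1$. Under the assumptions of Theorem 2, the best tolerance in the family (1) is therefore $\Theta_\kappa(L/(K\sqrt n))$. We have not optimized the constants or the sample size. Locally, the constant in (3) is asymptotically exact.

**Theorem 3** *Let $0<\eta\le1/10$ and let $A_0$ be orthonormal. Assume (A), $16/\eta^2\le n\le\eta K/12$ and $L\ge C(\eta)K^4n\log K$. With probability at least $1-e^{-K}$, there is a ball $\mathcal B$ around $A_0$ such that (5), with $\lambda=L/((1+6\eta)K\sqrt n)$, tolerates any*
$$N_o\le(1-7\eta)\frac{L}{K\sqrt{2n}}$$
*outliers on $\mathcal B$.*

Both proofs are in Appendix D and rest on two dual certificates constructed in Appendix C. The first controls bases near the truth, in the spirit of local identifiability arguments for dictionary learning [14]. The second controls distant bases. It gives a quantitative, penalized form of the Hadamard-inequality argument of [2].

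### 3.2 The Cost of the Regularized Form

Under (A), the data determine the basis in the presence of many more outliers than (3) allows. We show this by adapting the sparsest-rows principle of Spielman *et al.* [15].

**Proposition 3** *Assume (A), $n\le K/30$ and $L\ge CK^4n\log K$, where $C$ is an absolute constant. With probability at least $1-e^{-K}$, a single estimator recovers every full-column-rank $A$, up to column permutation, in the presence of any $nL/(2K)$ or fewer outliers.*

The proof is in Appendix E. For $n=K/30$, an outlier-to-inlier ratio of $1/60$ is thus tolerable in principle, whereas every criterion (1) tolerates only $O(K^{-3/2})$ near an orthonormal basis.

## 4 Conclusion

We bounded the number of outliers under which a fitting loss plus a regularizer can identify a simplex exactly. For well-conditioned bases and enough symmetric random $n$-sparse mixtures with $n\le K/3$, the best tolerable fraction has order $1/(K\sqrt n)$. A constrained $p=1$ version of the criterion of [1] attains it. Improving this order requires leaving the form (1).

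## Appendix

For $s\in\Delta$, the tangent cone of $\Delta$ at $s$ is
$$T(s)=\{w:\ \mathbf 1^Tw=0,\ \ w_i\ge0\text{ whenever }s_i=0\}.$$
If $w\in T(s)$, then $s+tw\in\Delta$ for all small $t>0$. The polar cone of $T(e_k)$ is $\{w:\ w_k=\max_iw_i\}$.

### A Proof of Theorem 1

We identify the basis $A_0Z$ with $Z$, and measure coefficient vectors in the norm $|z|=\|A_0z\|$, with distance $\operatorname{dist}_0$. If the norm in (1) depends on $B$, we use the norm at $A_0$.

**Lemma 1** *Under the assumptions of Theorem 1, part i) holds. Moreover, take finitely many vectors $u_i=e_{k_i}-p_i$ with $p_i\in\Delta$, and put*
$$D=\sum_iu_ie_{k_i}^T,\qquad g_i=\operatorname{dist}_0(u_i,T(e_{k_i})),\qquad h_\ell=\operatorname{dist}_0(Ds[\ell],T(s[\ell])).$$
*Then $N_o\sum_ig_i\le\sum_\ell h_\ell$.*

*Proof*: Both sides are continuous in the $p_i$, so we may assume that all $p_i$ have positive entries. Then $g_i>0$. Fix $0<\eta<\min_ig_i$. We use only matrices in the box
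$$\Big\{I+\sum_it_iu_ie_{k_i}^T:\ 0\le t_i\le\zeta\Big\},$$
where $\zeta>0$ is small. These bases belong to $\mathcal A$, so $R$ is finite on them. A norm depending on $B$ varies over the box by a factor tending to one as $\zeta\to0$. The slack $\eta$ below absorbs this factor.

Step 1): *Outward steps.* Let $Z$ and $Z'=Z+tu_ie_k^T$ lie in the box, with $k=k_i$ and $t>0$. The vector $w=Z^{-1}u_i$ sums to zero, and for small $\zeta$ it has $w_j<0$ for all $j\ne k$. Hence
$$z_k=\frac{z_k'+t\sum_{j\ne k}(-w_j)z_j}{1+tw_k}$$
is a convex combination, and $\operatorname{conv}Z\subseteq\operatorname{conv}Z'$.

We also have $\operatorname{conv}Z\subseteq z_k+ZT(e_k)$, and $\operatorname{dist}_0(u_i,ZT(e_k))\to g_i$ as $Z\to I$. For small $\zeta$, the new vertex $z_k'$ is therefore at distance at least $t(g_i-\eta)$ from $\operatorname{conv}Z$.

Take $Z$ as the true basis and put all outliers at $z_k'$. The basis $Z'$ fits every point exactly, so tolerance implies
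$$R(Z')-R(Z)>N_o\,\rho\big(t(g_i-\eta)\big).\tag{6}$$

Step 2): *Inward steps.* Let $Z$ and $Z'=Z-tD$ lie in the box, with $0<t\le\zeta$. Let $w_\ell\in T(s[\ell])$ attain $h_\ell$. For small $\zeta$ we have $s[\ell]+tw_\ell\in\Delta$, and
$$Zs[\ell]-Z'(s[\ell]+tw_\ell)=t(Ds[\ell]-Z'w_\ell)$$
has norm at most $t(h_\ell+\eta)$. Take $Z$ as the true basis, with no outliers. Then
$$R(Z)-R(Z')<\sum_\ell\rho\big(t(h_\ell+\eta)\big).\tag{7}$$

Step 3): *Closing the cycle.* Go from $I$ to $I+\zeta D$ by performing move $i$ in $N_i$ equal steps, for each $i$ in turn. Return in $N$ equal inward steps. Put $W=R(I+\zeta D)-R(I)$. Summing (6) and (7) gives, for all positive integers $N_i$ and $N$,
$$N_o\sum_iN_i\,\rho\Big(\frac{\zeta(g_i-\eta)}{N_i}\Big)<W<N\sum_\ell\rho\Big(\frac{\zeta(h_\ell+\eta)}N\Big).\tag{8}$$
In particular, $W>0$.

Step 4): *Eliminating $\rho$.* Fix $0<\delta<\zeta\min_i(g_i-\eta)$, and let $\beta=\sup_{0<t\le\delta}\rho(t)/t$. For $t\le\delta$, choose $N_i=\lfloor\zeta(g_i-\eta)/t\rfloor$. By monotonicity, the left side of (8) is at least
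$$N_o\,\frac{\rho(t)}t\sum_i\big(\zeta(g_i-\eta)-\delta\big).$$
Hence $\beta<\infty$. Taking the supremum over $t$, and taking $N$ large, gives
$$N_o\,\beta\sum_i\big(\zeta(g_i-\eta)-\delta\big)\le W\le\beta\zeta\sum_\ell(h_\ell+\eta).$$
Since $W>0$, we have $\beta>0$. Divide by $\beta\zeta$, let $\delta\to0$, and then let $\eta\to0$. This proves the inequality.

For part i), the upper bound is $\beta<\infty$. For the lower bound, put $b=\zeta(\max_\ell h_\ell+\eta)$ and take $N=\lceil b/t\rceil$ in (8). For $t\le b$, this gives $\rho(t)\ge Wt/(2bL)$. $\square$

For part ii), use the single move $u=e_k-\mathbf 1/K$, so that $Ds=s_ku$. If $s_k>0$, then $T(e_k)\subseteq T(s)$. Thus $h_\ell\le s_k[\ell]\,g_1$, and Lemma 1 gives $N_o\le\sum_\ell s_k[\ell]$. Averaging over $k$ proves ii).

For part iii), let $\sigma_-$ and $\sigma_+$ be the two extreme values defining $\kappa_0$. Use the $K(K-1)$ moves $u=e_k-e_j$ at vertex $k$, for all $j\ne k$. Each lies in the polar of $T(e_k)$, so its Euclidean distance to that cone is $\sqrt2$. Hence $g_i\ge\sqrt2\,\sigma_-$.

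For these moves, $D=KI-\mathbf 1\mathbf 1^T$. If $s[\ell]$ has support $\Omega$, then $K(s[\ell]-\mathbf 1_\Omega/n_\ell)\in T(s[\ell])$. Therefore
$$h_\ell\le\sigma_+K\Big\|\frac{\mathbf 1_\Omega}{n_\ell}-\frac{\mathbf 1}K\Big\|=\sigma_+K\sqrt{\frac1{n_\ell}-\frac1K}.$$
Lemma 1 now gives (3). $\square$

### B Proofs of Propositions 1 and 2

*Proof of Proposition 1*: Put $h=\sqrt{1/n-1/K}$ and $\lambda'=\lambda/(1+\tau)$. For small $Z$,
$$R(A+AZ)-R(A)=\frac\lambda2\log\det\Big(I+\frac{Z+Z^T+Z^TZ}{1+\tau}\Big)=\lambda'\big(\operatorname{Tr}Z+O(\|Z\|_F^2)\big),$$
uniformly in $\tau\ge0$. Place the outliers at $o=a_1+t(a_1-a_2)$, which is at distance $\sqrt2\,t$ from $\operatorname{conv}A$. Suppose that $A$ is a minimizer.

Replacing $a_1$ by $o$ fits all points exactly. Hence
$$N_o\,\rho(\sqrt2\,t)\le\lambda'\big(t+O(t^2)\big).\tag{9}$$

Next fix $\eta>0$, and compare $A$ with $A(I-t'D)$, where
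$$D=\sum_{k\ge2}(e_k-\mathbf 1/K)e_k^T,\qquad t'=\frac{\sqrt2\,t}{h+\eta}.$$
The vertex $a_1$ is unchanged, so the outliers' loss does not increase. For an inlier with coefficients $s$ and support $\Omega$, put
$$w=s-s_1e_1-(1-s_1)\mathbf 1_\Omega/|\Omega|\in T(s).$$
Then $\|Ds-w\|\le h$. The coefficient vector $s+t'w$ thus leaves a residual of at most $t'h+O(t^2)\le\sqrt2\,t$ when $t$ is small. Since $\operatorname{Tr}D=(K-1)^2/K$, we get
$$\lambda'\big(t'(K-1)^2/K-O(t^2)\big)\le L\,\rho(\sqrt2\,t).\tag{10}$$

Together, (9) and (10) give
$$\frac{N_o}L\le\frac{K(h+\eta)}{\sqrt2\,(K-1)^2}\big(1+O(t)\big).$$
This contradicts the hypothesis for small $\eta$ and $t$. Their choice does not depend on $\rho$, $\lambda$ or $\tau$. $\square$

*Proof of Proposition 2*: Assume $N_o\ge1$, and let $F_0$ be the objective without outliers. Each singular value of $B_0$ below $1/2$ contributes at least $1/4$ to $\|B_0-A\|_F^2\le K/16$. Hence at least $3K/4$ singular values are at least $1/2$. The inequality $F_0(B_0)\le F_0(0)$ then gives
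$$\frac{3\lambda K}8\log\Big(1+\frac1{4\tau}\Big)\le R(B_0)-R(0)\le L\rho(r).\tag{11}$$
In particular, $\rho(r)>0$.

Let $b_k$ be the columns of $B_0$, and define $t$ by $1+2t=(1+1/(4\tau))^{KN_o/(3L)}$. Put the outliers at $o=b_1+t(b_1-b_2)$. The matrix $B_1=[o,b_2,\dots,b_K]$ satisfies $\operatorname{conv}B_1\supseteq\operatorname{conv}B_0$.

Let $P=\tau I+\sum_{j\ge2}b_jb_j^T$ and $\|v\|_P^2=v^TP^{-1}v$. Then $\|b_2\|_P\le1$. The matrix determinant lemma and the triangle inequality give
$$R(B_1)-R(B_0)=\frac\lambda2\log\frac{1+\|o\|_P^2}{1+\|b_1\|_P^2}\le\lambda\log(1+2t).$$
By (11), the right side is at most $\frac89N_o\rho(r)$. So $F(B_1)<F_0(B_0)+N_o\rho(r)$.

Every $B$ satisfies $F(B)\ge F_0(B_0)+N_o\,\rho(\operatorname{dist}(o,\operatorname{conv}B))$. Thus every minimizer has $\operatorname{dist}(o,\operatorname{conv}B)<r$.

Finally, $a_1^Tb_1\ge3/4$ and $a_1^Tb_j\le1/4$ for $j\ge2$, which gives $\operatorname{dist}(o,\operatorname{conv}B_0)\ge t/2$. Some point of $\operatorname{conv}B$ is therefore at distance at least $t/2-r$ from $\operatorname{conv}B_0$. By convexity of the distance, so is some column of $B$. $\square$

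### C Certificates and Concentration

Throughout this appendix, $n\le K/3$. Put
$$\theta=\frac nK,\qquad\theta_1=\frac{n-1}{K-1},\qquad\theta_2=\frac{n-2}{K-2},\qquad\omega=K\sqrt n.$$
Let $\Omega$ be a uniformly random $n$-subset of $\{1,\dots,K\}$, and let $\bar s=\mathbf 1_\Omega/n$. Define
$$\Psi(Q)=\omega\,\mathbb E\operatorname{dist}(Q\bar s,\Delta),\qquad Q\in\mathbb R^{K\times K}.$$
This quantity is invariant under row permutations of $Q$. Both certificates use the inequality
$$\|u\|\operatorname{dist}(z,\Delta)\ge u^Tz-\max_iu_i.\tag{12}$$

**Lemma 2** *For all $D\in\mathbb R^{K\times K}$, all $k$, and all $g\in\mathbb R^K$ with $\|g\|\le1/\sqrt2$,*
$$\operatorname{Tr}D+g^TDe_k\le\big(1+\max(g_k,0)+3\theta+2/\sqrt n\big)\,\Psi(I+D).$$
*In particular, $\operatorname{Tr}D+\|D\|_{1,2}/\sqrt2\le5\,\Psi(I+D)$.*

*Proof*: Put
$$\beta=\frac{n-1}{K-n},\qquad\beta'=\frac{n-1}{K-1-n},\qquad\alpha=1+\beta=\frac{K-1}{K-n}.$$
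Then $\beta\le3\theta/2\le1/2$ and $\beta'\le1/2$. Let the vector $\phi$ equal $1$ on $\Omega$ and $-\beta$ elsewhere. For $i\ne j$, we have $\mathbb E[\phi_i\mid j\in\Omega]=\theta_1-\beta(1-\theta_1)=0$. Hence
$$K\,\mathbb E[\phi\bar s^T]=I.\tag{13}$$

Define $\phi^{(i)}=0$ if $i\in\Omega$. If $i\notin\Omega$, let $\phi^{(i)}$ equal $0$ at $i$, $\alpha$ on $\Omega$, and $-\alpha\beta'$ elsewhere. Conditioning on $i\notin\Omega$ and applying (13) with $K-1$ coordinates gives $K\,\mathbb E[\phi^{(i)}\bar s^T]=I-e_ie_i^T$. Therefore
$$u=(1+g_k)\phi-g_k\phi^{(k)}+\sum_{i\ne k}g_i\,\phi^{(i)}_k\,e_i$$
satisfies $K\,\mathbb E[u\bar s^T]=I+ge_k^T$.

We check that $u$ takes its maximum at every index of $\Omega$, and we bound its norm. Note that $|g_i-g_k|\le1$ and $\|\phi\|\le\sqrt n\,(1+\beta/2)$.

If $k\in\Omega$, then $u_i=1+g_k$ on $\Omega$. Off $\Omega$, we have $u_i=-\beta(1+g_k)+\alpha g_i\le1+g_k$. Moreover,
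$$\|u\|\le(1+g_k)\|\phi\|+\alpha\|g\|.$$

If $k\notin\Omega$, then $u_i=1-\beta g_k$ on $\Omega$, and $u_k=-\beta(1+g_k)$. The remaining entries are
$$u_i=-\beta(1+g_k)+\alpha\beta'(g_k-g_i)\le1-\beta g_k.$$
The vector $\phi-\phi^{(k)}$ equals $-\beta$ on $\Omega\cup\{k\}$ and $\beta n/(K-1-n)$ elsewhere. Its norm is at most $\beta\sqrt{3n}$, so
$$\|u\|\le\|\phi\|+|g_k|\,\beta\sqrt{3n}+\alpha\beta'\|g\|.$$

In both cases, $\|u\|\le\sqrt n\,(1+\max(g_k,0)+3\theta)+2$ and $\max_iu_i=u^T\bar s$. Apply (12) to $z=(I+D)\bar s$, take expectations, and multiply by $K$. The last assertion follows by maximizing over $g$ and $k$. $\square$

**Lemma 3** *Let $G(y)=y\min(1,502y)$. For a unit vector $q\in\mathbb R^K$, put $\xi=q^T\mathbf 1_\Omega$, $\mu=\mathbf 1^Tq$ and $\delta=\min_k\|q-e_k\|$. Then*
$$J:=\theta^{-1}\mathbb E\,G(\xi)-\theta_1\mu-(1-\theta_1)\ge\delta^2/20.$$

*Proof*: Put $m=\mu-1$. Since $G(y)\ge|y|-1/8$ and $\mathbb E\xi=\theta\mu$,
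$$J\ge|1+m|-1-\theta_1m-1/(8\theta).$$
If $\theta m\ge1/2$, this is at least $5/(24\theta)\ge5/8$. If $\theta m\le-1$, it is at least $7/(8\theta)-2\ge5/8$. Both bounds suffice because $\delta\le2$.

Now let $-1<\theta m<1/2$. Expanding the moments gives
$$\theta^{-1}\mathbb E\xi^2=1-\theta_1+\theta_1\mu^2,$$
$$\theta^{-1}\mathbb E\xi^3=\gamma_0\sum_kq_k^3+3\theta_1(1-\theta_2)\mu+\theta_1\theta_2\mu^3,$$
where
$$\gamma_0=1-3\theta_1+2\theta_1\theta_2=\frac{(K-n)(K-2n)}{(K-1)(K-2)}\ge\frac29.$$
Substitution yields the identity
$$\theta^{-1}\mathbb E(2\xi^2-\xi^3)-\theta_1\mu-(1-\theta_1)=\gamma_0\Big(1-\sum_kq_k^3\Big)+\theta_1m^2\big(2-\theta_2(3+m)\big).\tag{14}$$
We have $1-\sum_kq_k^3\ge1-\max_kq_k=\delta^2/2$. Also, either $\theta_1=0$, or $0\le\theta_2\le\theta$ and hence $\theta_2(3+m)\le3/2$. So (14) is at least $(\delta^2+\theta_1m^2)/9$.

For every real $y$,
$$G(y)\ge2y^2-y^3-\min(y,0)^4/2000.\tag{15}$$
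For $y\ge0$, this follows from $2y-y^2\le\min(1,2y)$. For $y<0$, it follows from $|y|\le500+y^2/2000$.

It remains to bound the last term of (15). Let $e_k$ attain $\delta$, and put $Y=(q-e_k)^T\mathbf 1_\Omega$. Then $\xi\ge Y$, $|\mathbb EY|=\theta|m|\le1$, and
$$\mathbb EY^2=\theta\big((1-\theta_1)\delta^2+\theta_1m^2\big).$$
By [16, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence
$$\mathbb E(Y-\mathbb EY)^4\le(\theta+3\theta^2)\delta^4\le8\theta\delta^2\le12\,\mathbb EY^2.$$
Since $(\mathbb EY)^4\le\mathbb EY^2$, we get $\mathbb EY^4\le8(12+1)\,\mathbb EY^2$. Combining this with (14) and (15) gives
$$J\ge\Big(\frac19-\frac{104}{2000}\Big)(\delta^2+\theta_1m^2)\ge\frac{\delta^2}{20}.\qquad\square$$

**Lemma 4** *Let the singular values of $Q$ lie in $[1/\kappa,\kappa]$, and put $\Lambda=800\kappa^2$. There is a permutation matrix $\Pi$ such that*
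$$X:=\Lambda\Psi(Q)-\log|\det Q|\ \ge\ \frac{\|\Pi Q-I\|_{1,2}}{320\kappa^2}.$$

*Proof*: Write row $i$ of $Q$ as $\nu_iq_i^T$, with $\|q_i\|=1$ and $\nu_i\in[1/\kappa,\kappa]$. Define $\xi_i$ and $\delta_i$ from $q_i$ as in Lemma 3, and set $u_i=\min(1,502\xi_i)-\theta_1$. Then $\max_iu_i\le1-\theta_1$, and
$$\|u\|\le502\kappa\|Q\mathbf 1_\Omega\|+\theta_1\sqrt K\le503\kappa^2\sqrt n.$$
Also, $u^TQ\bar s=n^{-1}\sum_i\nu_i(G(\xi_i)-\theta_1\xi_i)$. By (12) and Lemma 3,
$$503\kappa^2\,\Psi(Q)\ge(1-\theta_1)\sum_i(\nu_i-1)+\sum_i\nu_i\delta_i^2/20.$$
Dividing by $1-\theta_1\in[2/3,1]$ gives
$$X\ge\sum_i(\nu_i-1-\log\nu_i)+\log\frac{\prod_i\nu_i}{|\det Q|}+\frac1{20\kappa}\sum_i\delta_i^2.\tag{16}$$
All three terms are nonnegative, the second by Hadamard's inequality.

Choose a nearest vector $e_k$ for each $q_i$. Suppose that two rows $i\ne j$ choose the same one. Subtracting $q_j$ from $q_i$ and applying Hadamard's inequality gives $|\det Q|/\prod_l\nu_l\le\delta_i+\delta_j$. If $\delta_i+\delta_j\le1/2$, then $X\ge\log2$. Otherwise, $X\ge1/(160\kappa)$. In either case the claim follows from $\|Q-I\|_{1,2}\le2\kappa$.

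If the choices are distinct, permute the rows so that row $i$ chooses $e_i$, and write $Q=I+D$. For $0<\nu\le\kappa$, we have $\nu-1-\log\nu\ge(\nu-1)^2/(2\kappa^2)$. Thus (16) gives
$$\|D\|_F^2\le2\sum_i(\nu_i-1)^2+2\sum_i\delta_i^2\le40\kappa^2X.$$
Moreover, $\log|\det Q|\le\frac12(\|Q\|_F^2-K)=\operatorname{Tr}D+\frac12\|D\|_F^2$. By Lemma 2,
$$\|D\|_{1,2}/\sqrt2\le5\Psi(Q)-\operatorname{Tr}D\le X+\tfrac12\|D\|_F^2\le21\kappa^2X.\qquad\square$$

**Lemma 5** *Assume (A), $0<\gamma<1$ and $L\ge C(\gamma)K^4n\log K$. With probability at least $1-e^{-K}$, all $D\in\mathbb R^{K\times K}$ and $H\in\mathbb R^{M\times K}$ satisfy*
$$\frac\omega L\sum_\ell\operatorname{dist}\big((I+D)s[\ell],\Delta\big)\ge\Psi(I+D)-\gamma\|D\|_{1,2},$$
$$\frac\omega L\sum_\ell\|Hs[\ell]\|\ge(\sqrt n-\gamma)\|H\|_{1,2}.$$

*Proof*: Under (A), the support of $s$ is uniform, and the conditional mean of $s$ given its support is $\bar s$. Jensen's inequality gives
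$$\omega\,\mathbb E\operatorname{dist}((I+D)s,\Delta)\ge\Psi(I+D),\qquad\mathbb E\|Hs\|\ge\mathbb E\|H\bar s\|\ge\|H\|_{1,2}/K.$$
The last step uses (13) and $|\phi_k|\le1$.

For $\|U\|_{1,2}=1$, put $f_{U,t}(s)=\operatorname{dist}(s+tUs,\Delta)/t$, extended to $t=0$ by its limit. This function takes values in $[0,1]$ and is $1$-Lipschitz in $U$ for $\|\cdot\|_{1,2}$. It is continuous in $t$, and nondecreasing in $t$ by convexity.

Let $\varepsilon=\gamma/(4\omega)$, and take an $\varepsilon$-net of the sphere $\|U\|_{1,2}=1$ with at most $(3/\varepsilon)^{K^2}$ points. For each net point $U$ and each integer $0\le j\le1/\varepsilon$, select the least $t$ with $\mathbb Ef_{U,t}\ge j\varepsilon$, if one exists. By Hoeffding's inequality [16], the sample mean of a selected function falls more than $\varepsilon$ below its expectation with probability at most $e^{-2L\varepsilon^2}$. For the stated $L$, no such deviation occurs with probability at least $1-e^{-K}/2$.

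Monotonicity extends this lower bound to all $t$, at a further cost of $\varepsilon$. The Lipschitz property extends it to all $U$, at a further cost of $2\varepsilon$. Taking $D=tU$ proves the first claim.

For the second claim, replace $H$ by the $K\times K$ matrix $(H^TH)^{1/2}$, which changes neither side. Then apply the same net argument to the functions $s\mapsto\|Us\|$. $\square$

### D Proofs of Theorems 2 and 3

We work on the event of Lemma 5. For $A,B\in\mathcal B$, write
$$f=\frac\omega L\sum_\ell\operatorname{dist}(As[\ell],\operatorname{conv}B),\qquad\sigma=\max_k\operatorname{dist}(b_k,\operatorname{conv}A).$$
Every point $o$ satisfies $\operatorname{dist}(o,\operatorname{conv}A)\le\operatorname{dist}(o,\operatorname{conv}B)+\sigma$. Hence, wherever the outliers are,
$$\frac{F(B)-F(A)}\lambda\ge\frac L{\lambda\omega}f-\big(V(A)-V(B)\big)-\frac{N_o}\lambda\sigma.\tag{17}$$

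*Proof of Theorem 2*: Take $\gamma=1/(640\kappa^2\Lambda)$. By the singular value decomposition, the ranges of $A$ and $B$ have orthonormal bases $U_A$ and $U_B$ with $U_B^TU_A=\operatorname{Diag}(c_j)$ and $0\le c_j\le1$. Write $A=U_A\hat A$ and $B=U_B\hat B$, and set
$$Q=\hat B^{-1}\hat A,\qquad H=(U_A-U_B)\hat A.$$
Then $A=BQ+H$ and $V(A)-V(B)=\log|\det Q|$. The singular values of $Q$ lie in $[1/\kappa,\kappa]$.

Since $1-c_j\le1-c_j^2$,
$$\|Hs\|^2=2\sum_j(1-c_j)(\hat As)_j^2\le2\operatorname{dist}(As,\operatorname{range}B)^2.$$
Since the singular values of $B$ are at least one,
$$\operatorname{dist}(Qs,\Delta)\le\operatorname{dist}(BQs,\operatorname{conv}B)\le\operatorname{dist}(As,\operatorname{conv}B)+\|Hs\|.$$
Together, these give
$$\operatorname{dist}(Qs,\Delta)+\|Hs\|\le4\operatorname{dist}(As,\operatorname{conv}B).\tag{18}$$

Permute the columns of $B$ so that Lemma 4 holds with $\Pi=I$. Put $d_1=\|Q-I\|_{1,2}$ and $d_2=\|H\|_{1,2}$. By (18) and Lemma 5,
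$$4f\ge\Psi(Q)-\gamma d_1+(1-\gamma)d_2.$$
Lemma 4 then gives
$$4\Lambda f-\log|\det Q|\ge\frac{d_1+d_2}{640\kappa^2}.$$

Our choice of $\lambda$ makes $L/(\lambda\omega)=4\Lambda$. Also, $\sigma\le\|A-B\|_{1,2}\le\kappa(d_1+d_2)$. If $N_o<\lambda/(640\kappa^3)$, then (17) is positive unless $d_1=d_2=0$, that is, unless $B=A$. The theorem follows with $c=1/(3\cdot10^6\kappa^5)$. $\square$

*Proof of Theorem 3*: Take $\gamma=\eta/10$. Below, $o(\cdot)$ refers to the radius of $\mathcal B$ tending to zero with $K$ fixed, uniformly over $A,B\in\mathcal B$. Put
$$Q=B^\dagger A=I+D,\qquad H=A-BQ,\qquad d_1=\|D\|_{1,2},\qquad d_2=\|H\|_{1,2}.$$
Since $B^TH=0$, we have $A^TA=Q^TB^TBQ+H^TH$. Hence
$$V(A)-V(B)=\operatorname{Tr}D+o(d_1+d_2).\tag{19}$$
The same orthogonality gives $\operatorname{dist}(As,\operatorname{conv}B)^2=\|Hs\|^2+\operatorname{dist}(BQs,\operatorname{conv}B)^2$. By Lemma 5 and $\sqrt n\ge4/\eta$,
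$$\Psi(Q)\le(1+o(1))f+\gamma d_1,\qquad d_2\le\eta f/3.\tag{20}$$

Let $z=\max_k\operatorname{dist}(-De_k,T(e_k))$. The sets $\Delta$ and $e_k+T(e_k)$ agree near $e_k$, and
$$b_k=A(e_k-De_k)+(A-B)De_k-He_k.$$
Therefore
$$\sigma\le z+d_2+o(d_1).\tag{21}$$

For a maximizing $k$, we have $z=-w^TDe_k$ for some $w$ in the polar of $T(e_k)$ with $\|w\|\le1$. As $w_k$ is the largest entry of $w$, it is at least $-1/\sqrt K$. Lemma 2 with $g=-w/\sqrt2$, and the assumptions on $n$, give
$$\operatorname{Tr}D+z/\sqrt2\le(1+\eta)\Psi(Q).$$
Combine this with $\operatorname{Tr}D+d_1/\sqrt2\le5\Psi(Q)$, using weights $1-\eta$ and $\eta$:
$$\operatorname{Tr}D+\frac{1-\eta}{\sqrt2}\,z\le(1+5\eta)\Psi(Q)-\frac{\eta}{\sqrt2}\,d_1.\tag{22}$$

For a small enough ball, (19)–(22) imply
$$V(A)-V(B)+\frac{1-\eta}{\sqrt2}\,\sigma\le\Big(1+\frac{11\eta}2\Big)f-\frac\eta2\,d_1.$$
The hypotheses give $L/(\lambda\omega)=1+6\eta$ and $N_o/\lambda\le(1-\eta)/\sqrt2$. Thus (17) is at least $\eta(f+d_1)/2$. By (20), this is positive unless $B=A$. $\square$

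### E Proof of Proposition 3

Let $\theta=n/K\le1/30$. If $q$ has exactly one nonzero entry, then $\Pr(q^Ts\ne0)=\theta$. We claim that this probability is at least $1.8\theta$ when $q$ has two or more nonzero entries.

Suppose first that there are two disjoint pairs of indices, on each of which $q$ takes unequal values. With probability at least $4\theta(1-3\theta)\ge3.6\theta$, the support of $s$ contains exactly one of these four indices. On that event, swap the two coordinates of the pair concerned. This preserves the distribution and changes $q^Ts$, so $q^Ts\ne0$ on at least half of the event.

If there are no such pairs, all entries of $q$ but at most one share a value, and this value is nonzero. Then $q^Ts\ne0$ with probability at least $1-\theta$. This proves the claim.

Hyperplanes through the origin have VC dimension at most $K$. By the uniform convergence theorem [17], $O(\theta^{-2}K\log K)$ samples make all their empirical frequencies accurate to within $\theta/10$, with probability at least $1-e^{-K}$. On this event:

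- Each row of $S$ has at most $1.1\theta L$ nonzero entries.
- For $q\ne0$, the vector $q^TS$ has at least $0.9\theta L$ nonzero entries.
- If $q$ has two or more nonzero entries, then $q^TS$ has at least $1.7\theta L$ nonzero entries.

The estimator returns any full-column-rank $B$ such that some $L$ of the data points form a matrix $BC$, where $C$ has columns in $\Delta$ and at most $1.1\theta L$ nonzero entries per row. The true basis qualifies.

Any qualifying $B$ omits at most $\theta L/2$ inliers. Put $Q=B^\dagger A$. The rows of $A-BQ$, and the row vector $\mathbf 1^TQ-\mathbf 1^T$, annihilate the coefficient vectors of all retained inliers. By the second property, they vanish. So $A=BQ$, and $Q$ is invertible with unit column sums.

On the retained inliers, $Qs[\ell]$ is the corresponding column of $C$. Each row of $QS$ therefore has at most $1.6\theta L$ nonzero entries. By the third property, each row of $Q$ has exactly one nonzero entry. Hence $Q$ is a permutation matrix. $\square$
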